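\documentclass{amsart}
\usepackage{geometry}
\usepackage{amsfonts,amsmath}

\newtheorem*{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\smin}{\sigma_{q-\beta,\min}}
\newcommand{\smax}{\sigma_{\max}}
\DeclareMathOperator{\supp}{supp}

\title[A Short Convergence Proof for Quantile Randomized Kaczmarz]
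{A Short Convergence Proof for Quantile Randomized Kaczmarz under
Time-Varying Noise and Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The quantile randomized Kaczmarz (QRK) method guards against corrupted
measurements in a linear system by projecting only onto equations with small
residual. Coria, Haddock, and Pacheco proved that it converges linearly, up to a
horizon set by the noise, even if the noise and the corruption change at every
iteration. We give a short proof of their theorem. One counting inequality
compares the corrupted rows that QRK admits with the uncorrupted rows that it
rejects, and convexity of the square does the rest. The argument also gives a
faster rate under a weaker hypothesis, and it removes the $\ell_1$ norm of the
noise from the horizon.
\end{abstract}

\maketitle

\section{Introduction}

The right-hand side of a large linear system often carries two kinds of error:
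small noise in every entry, and arbitrarily large corruption in a few. If the
measurements are read afresh at each iteration of a solver, both may change from
one reading to the next. The main theorem of Coria, Haddock, and
Pacheco~\cite[Theorem~1.4]{CHP} shows that the quantile randomized Kaczmarz
(QRK) method tolerates such changes. In this paper, we derive a stronger form of
that theorem from one elementary inequality about vectors in $\R^m$. The proofs
invoke no earlier convergence result.

\subsection{Problem set-up}\label{subsec:problem}

Let $A\in\R^{m\times n}$ have rank $n$, and let $\vb=A\vx^*$, where $\vx^*$ is
to be recovered. In iteration $k=0,1,\dots$, the solver sees only
\[
\vb^{(k)}=\vb+\vn^{(k)}+\vc^{(k)}.
\]
The \emph{noise} $\vn^{(k)}$ is arbitrary. The \emph{corruption} $\vc^{(k)}$ has
arbitrary values, but its support $C_k$ satisfies $|C_k|\le\beta m$. Both
vectors may be random and may depend on earlier iterations, as long as they are
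fixed before the row for iteration $k$ is drawn.

\subsection{Organization}

Section~\ref{subsec:related} reviews earlier proofs.
Sections~\ref{subsec:notation} and~\ref{subsec:QRK} introduce the parameters and
the method, and Section~\ref{subsec:contributions} states the results. The
complete proof occupies Sections~\ref{subsec:lemma}--\ref{subsec:corollaries}.
Section~\ref{subsec:ties} is a supplement on rounding and ties, on which nothing
else depends, and Section~\ref{sec:conclusion} concludes.

\subsection{Related work}\label{subsec:related}

The Kaczmarz method~\cite{Kac} projects the iterate onto the solution set of one
equation at a time. With randomly chosen equations, it converges linearly in
expectation on consistent systems~\cite{SV}, and up to a \emph{convergence
horizon} on noisy ones~\cite{Nee}. Haddock, Needell, Rebrova, and
Swartworth~\cite{HNRS} introduced QRK and analyzed it for random matrices and
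static corruption. Jarman and Needell~\cite{JN} added noise to that model, and
Steinerberger~\cite{Ste} gave a deterministic condition on $A$ for convergence
in the noiseless case.

The proof in~\cite{CHP} extends Steinerberger's and has four parts. It bounds
the residual quantile by the error and the $\ell_1$ norm of the noise (Lemma~2.2
there). It bounds the expected error given that a corrupted row is chosen
(Lemma~2.3). It applies the analysis of noisy randomized Kaczmarz to the other
admissible rows (Theorem~2.1 and Proposition~2.4). Finally, it recombines the
cases, maximizes over the number of admissible corrupted rows, and splits a
mixed error--noise term.

Later analyses with noise also pass through a bound on the quantile. Battaglia
and Ma~\cite[Theorem~5]{BM} obtain an $\ell_\infty$ horizon for static
perturbations. Their rate constant has a different form, which can be better
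than ours for very small $\beta$ but is positive only if $\beta<1/n$. Shvaiko
and Rebrova~\cite{SR} shrink the horizon with a different method, which averages
updates and queries the selected equations again.

We borrow two ideas. The first is the Pythagorean
identity~\eqref{eq:pythagoras} for one step. It comes from the analysis of noisy
systems in~\cite{Nee} and is used for noisy rows in~\cite{CHP} and for corrupted
rows in~\cite{BM,Chen}. The second is that rejected uncorrupted rows control the
residuals of admitted rows. This underlies the quantile bounds
of~\cite{HNRS,Ste}, and related comparisons occur in the analysis of hard
thresholding for robust regression~\cite{BJK}. Our contribution is
Lemma~\ref{lem:main}, which makes this comparison directly between sums of
squares over disjoint sets of rows. Together with~\eqref{eq:pythagoras}, it
replaces all four parts above.

\subsection{Notation and assumptions}\label{subsec:notation}

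We follow the notation of~\cite{CHP}. The rows of $A$ are $\va_i$ for
$i\in[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. For
$I\subset[m]$, we write $A_I$ and $\vy_I$ for the restrictions of $A$ and
$\vy\in\R^m$ to the rows in $I$. Let $\smax$ be the largest singular value of
$A$ and, as in~\cite{Ste}, let
\[
\smin=\min_{|I|=\lfloor(q-\beta)m\rfloor}\ \min_{\|\vx\|=1}\|A_I\vx\|,
\]
where $q$ is the quantile used by the method. Thus $\|A_I\vx\|\ge\smin\|\vx\|$
whenever $|I|\ge\lfloor(q-\beta)m\rfloor$.

\begin{assumption}\label{ass:main}
Every row of $A$ is a unit vector, and $0<\beta<q<1-\beta$.
\end{assumption}

\begin{definition}\label{def:ours}
Our bound uses the parameters
\[
\theta=\sqrt{\frac{\beta}{1-q}}\in(0,1)
\qquad\text{and}\qquad
\psi=\frac{\smin^2-\theta\smax^2}{(1-\theta)\,qm}.
\]
\end{definition}

\begin{definition}[{\cite[Definition~1.1]{CHP}}]\label{def:theirs}
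The bound of Coria, Haddock, and Pacheco uses
\begin{align*}
\varphi&=\frac{\smin^2}{qm}\cdot\frac{q-\beta}{q}
-\frac{\smax^2}{qm}\left(\frac{2\sqrt{\beta(1-\beta)}}{1-q-\beta}
+\frac{\beta(1-\beta)}{(1-q-\beta)^2}\right)-\xi,\\
\zeta&=\xi+\frac{\beta}{qm^2(1-q-\beta)^2},
\end{align*}
where we abbreviate
\[
\xi=\frac{\smax}{qm}\left(\frac{\sqrt{\beta m}}{m(1-q-\beta)}
+\frac{\beta\sqrt{m(1-\beta)}}{m(1-q-\beta)^2}\right).
\]
\end{definition}

\subsection{Quantile randomized Kaczmarz}\label{subsec:QRK}

QRK starts from a given $\vx^{(0)}$. In iteration $k$, it computes the residual
$\vr^{(k)}=A\vx^{(k)}-\vb^{(k)}$ and forms the \emph{admissible set} $B_k$ of
the $qm$ rows with the smallest values of $|r_i^{(k)}|$. It then draws a row
$i_k$ and sets
\[
\vx^{(k+1)}=
\begin{cases}
\vx^{(k)}-r^{(k)}_{i_k}\va_{i_k}&\text{if }i_k\in B_k,\\
\vx^{(k)}&\text{otherwise.}
\end{cases}
\]
There are two implementations, distinguished by a parameter $p$.
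\begin{itemize}
\item QuantileRK1~\cite{HNRS} draws $i_k$ uniformly from $[m]$. Here $p=q$.
\item QuantileRK2~\cite{Ste} draws $i_k$ uniformly from $B_k$. Here $p=1$.
\end{itemize}
In both, each admissible row is used with probability $p/(qm)$.

The convention $|B_k|=qm$ is that of~\cite{CHP}, whose theorem identifies $p$
with the probability that $i_k\in B_k$. Ties may be broken arbitrarily.
Section~\ref{subsec:ties} covers non-integer $qm$ and the variant that admits
all tied rows.

\subsection{Main contributions}\label{subsec:contributions}

Our main result bounds the expected error of both implementations. It gives
linear convergence up to a horizon whenever $\psi>0$, that is, whenever
$\smin^2/\smax^2>\sqrt{\beta/(1-q)}$.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{subsec:problem} and under
Assumption~\ref{ass:main}, the iterates of QuantileRK1 and QuantileRK2 satisfy,
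for every $k\ge0$,
\[
\E\|\vx^{(k+1)}-\vx^*\|^2\le(1-p\psi)^{k+1}\|\vx^{(0)}-\vx^*\|^2
+p\sum_{j=0}^k(1-p\psi)^{k-j}\,\frac{\E\|\vn^{(j)}\|^2}{qm}.
\]
\end{theorem}

\begin{remark}
The factor $1-p\psi$ is positive. Indeed, $\smin\le\smax$ gives
$\psi\le\smin^2/(qm)$, and $\smin^2\le(q-\beta)m$ because the rows are unit
vectors.
\end{remark}

The theorem of Coria, Haddock, and Pacheco follows by weakening the constants.

\begin{corollary}[{\cite[Theorem~1.4]{CHP}}]\label{cor:CHP}
In the setting of Theorem~\ref{thm:main}, suppose that $\varphi>0$. Then
\[
\E\|\vx^{(k+1)}-\vx^*\|^2\le(1-p\varphi)^{k+1}\|\vx^{(0)}-\vx^*\|^2+p\gamma_k,
\]
where
\[
\gamma_k=\sum_{j=0}^k(1-p\varphi)^{k-j}
\left(\frac{\|\vn^{(j)}\|^2}{(q-\beta)m}+\zeta\|\vn^{(j)}\|_1^2\right).
\]
If the noise is random, $\gamma_k$ is replaced by its expectation.
\end{corollary}

\begin{remark}
In~\cite{CHP}, the first noise term of $\gamma_k$ is printed with $\vn^{(k)}$ in
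place of $\vn^{(j)}$. This is a misprint: the recursion proved there yields
$\vn^{(j)}$, and the theorem is quoted with $\vn^{(j)}$
in~\cite[Theorem~6]{BM}.\footnote{The misprinted form is false. Run QuantileRK2
with $q=1/2$ on six pairwise non-parallel unit rows in $\R^2$, with no
corruption, $\vx^{(0)}=\vx^*$, $\vn^{(0)}=(1,2,\dots,6)$, and
$\vn^{(1)}=\mathbf{0}$. Then $\E\|\vx^{(2)}-\vx^*\|^2$ is positive and
independent of $\beta$. As $\beta\to0$, the parameter $\varphi$ has a positive
limit, while the misprinted bound $(1-\varphi)\zeta\|\vn^{(0)}\|_1^2$ tends to
zero.}
\end{remark}

Only the second moment of the noise enters Theorem~\ref{thm:main}, so one
statement covers the bounded, i.i.d., and Gaussian noise models considered
in~\cite{CHP}.

\begin{corollary}\label{cor:noise}
In the setting of Theorem~\ref{thm:main}, suppose that $\psi>0$ and that
$\E\|\vn^{(j)}\|^2\le m\nu^2$ for all $j$. Then
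\[
\E\|\vx^{(k+1)}-\vx^*\|^2\le(1-p\psi)^{k+1}\|\vx^{(0)}-\vx^*\|^2
+\frac{\nu^2}{q\psi}.
\]
One may take $\nu=n_{\max}$ if all noise entries are at most $n_{\max}$ in
absolute value, and $\nu^2=\mu^2+s^2$ if they have mean $\mu$ and standard
deviation $s$.
\end{corollary}

\section{Theoretical Results}\label{sec:theory}

\subsection{Comparing admitted and rejected rows}\label{subsec:lemma}

We begin with a lemma that involves neither the matrix nor any randomness. In
its application, $\vu$ is the residual of the unperturbed system, $\vw$ is the
total perturbation, and $\vr$ is the observed residual.

\begin{lemma}\label{lem:main}
Let $0<\beta<1-q$, and let $\vu,\vn,\vc\in\R^m$, where $C=\supp(\vc)$ has at
most $\beta m$ elements. Put $\vw=\vn+\vc$ and $\vr=\vu-\vw$. Suppose that
$B\subset[m]$ has at most $qm$ elements and that $|r_i|\le|r_j|$ whenever
$i\in B$ and $j\notin B$. Then
\[
\|\vw_B\|^2-\|\vu_B\|^2\le
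\frac{\theta\|\vu\|^2-\|\vu_{B\setminus C}\|^2}{1-\theta}+\|\vn\|^2.
\]
\end{lemma}

\begin{proof}
Consider the disjoint sets $G=B\setminus C$, $S=B\cap C$, and
$T=[m]\setminus(B\cup C)$. Since $m\ge|S|/\beta$,
\[
|T|=m-|B|-|C|+|S|\ge(1-q-\beta)m+|S|\ge\frac{1-q}{\beta}\,|S|
=\frac{|S|}{\theta^2}.
\]
No entry of $\vr_S$ exceeds any entry of $\vr_T$ in magnitude, so
$\|\vr_S\|^2\le\theta^2\|\vr_T\|^2$.

Convexity of the square gives
$\|\vy\pm\vz\|^2\le\|\vy\|^2/(1-\theta)+\|\vz\|^2/\theta$. We apply this first
to $\vw_S=\vu_S-\vr_S$ and then to $\vr_T=\vu_T-\vn_T$:
\begin{equation}\label{eq:chain}
\|\vw_S\|^2\le\frac{\|\vu_S\|^2}{1-\theta}+\theta\|\vr_T\|^2
\le\frac{\|\vu_S\|^2+\theta\|\vu_T\|^2}{1-\theta}+\|\vn_T\|^2.
\end{equation}
Adding $\|\vw_G\|^2=\|\vn_G\|^2$ and subtracting
$\|\vu_B\|^2=\|\vu_G\|^2+\|\vu_S\|^2$ yields
\[
\|\vw_B\|^2-\|\vu_B\|^2\le
\frac{\theta\|\vu_{G\cup S\cup T}\|^2-\|\vu_G\|^2}{1-\theta}
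+\|\vn_{G\cup T}\|^2,
\]
which implies the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

The left side of Lemma~\ref{lem:main} is, up to a constant factor, exactly the
expected change in the squared error.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on everything that precedes the draw of $i_k$, including $\vn^{(k)}$
and $\vc^{(k)}$, and drop the index $k$ from $\vn$, $\vc$, $\vr$, $B$, and $C$.
Put $\ve=\vx^{(k)}-\vx^*$, $\vu=A\ve$, and $\vw=\vn+\vc$, so that
$\vr=\vu-\vw$. A step with row $i$ turns the error into
$\ve-r_i\va_i=(\ve-u_i\va_i)+w_i\va_i$. As $\ve-u_i\va_i$ is orthogonal to the
unit vector $\va_i$,
\begin{equation}\label{eq:pythagoras}
\|\ve-r_i\va_i\|^2=\|\ve\|^2-u_i^2+w_i^2.
\end{equation}
Each $i\in B$ is used with probability $p/(qm)$, and otherwise the iterate does
not move. Hence
\[
\E_{i_k}\|\vx^{(k+1)}-\vx^*\|^2
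=\|\ve\|^2+\frac{p}{qm}\left(\|\vw_B\|^2-\|\vu_B\|^2\right).
\]
We have $\|\vu\|\le\smax\|\ve\|$, and $\|\vu_{B\setminus C}\|\ge\smin\|\ve\|$
because $|B\setminus C|\ge(q-\beta)m$. Lemma~\ref{lem:main} therefore gives
\[
\E_{i_k}\|\vx^{(k+1)}-\vx^*\|^2\le(1-p\psi)\|\vx^{(k)}-\vx^*\|^2
+p\,\frac{\|\vn^{(k)}\|^2}{qm}.
\]
Since $1-p\psi>0$, taking full expectations and inducting on $k$ proves the
theorem.
\end{proof}

\subsection{Proofs of Corollaries}\label{subsec:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:CHP}]
From $(1-q-\beta)^2\le(1-q)(1-\beta)$ we get
$\theta\le\sqrt{\beta(1-\beta)}/(1-q-\beta)$. Discarding negative terms in
$\varphi$ then gives
\[
0<\varphi\le\frac{\smin^2-\theta\smax^2}{qm}=(1-\theta)\psi.
\]
Thus $\varphi<\psi$, and so $0<1-p\psi<1-p\varphi$. Since also
$qm>(q-\beta)m$ and $\zeta\ge0$, each term in the bound of
Theorem~\ref{thm:main} is at most the corresponding term in the claimed bound.
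\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Apply Theorem~\ref{thm:main} and use $\sum_{j\ge0}(1-p\psi)^j=1/(p\psi)$.
\end{proof}

\subsection{Rounding and ties}\label{subsec:ties}

The analysis in~\cite{CHP} takes $|B_k|=qm$, as we have done. Read literally,
however, the pseudocode there admits every row with $|r_i^{(k)}|\le Q$, where
$Q$ is the $\lfloor qm\rfloor$th smallest residual magnitude. For completeness,
we check that Corollary~\ref{cor:CHP} extends to this reading.

\begin{proposition}\label{prop:ties}
Suppose that $\lfloor qm\rfloor\ge(q-\beta)m$, which is automatic if $qm$ is an
integer or if $\beta m\ge1$. Then Corollary~\ref{cor:CHP} also holds, with the
same values of $p$, when $B_k=\{i:|r_i^{(k)}|\le Q\}$.\footnote{The hypothesis
can fail only if no corruption is allowed, and it cannot be dropped. For
QuantileRK2 with $A=(1,1)^\top$, $q=3/4$, $\vx^*=0$, $\vx^{(0)}=1$, and
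$\vn^{(0)}=(3/2,0)$, the squared error after one step is $9/4$, while the bound
tends to $11/6$ as $\beta\to0$.}
\end{proposition}

\begin{proof}
Keep the notation of Section~\ref{subsec:proof}, with $G=B\setminus C$ and
$S=B\cap C$. Note that
$|G|\ge\lfloor qm\rfloor-\lfloor\beta m\rfloor\ge\lfloor(q-\beta)m\rfloor$. Each
row of $B$ is used with probability $\pi=1/m$ in QuantileRK1 and $\pi=1/|B|$ in
QuantileRK2. By~\eqref{eq:pythagoras} and induction, it suffices to show that
\begin{equation}\label{eq:goal}
\pi\left(\|\vw_B\|^2-\|\vu_B\|^2\right)\le
p\left(-\varphi\|\ve\|^2+\frac{\|\vn\|^2}{(q-\beta)m}+\zeta\|\vn\|_1^2\right).
\end{equation}
If $|B|\le qm$, then $p/(qm)\le\pi\le p/((q-\beta)m)$, and~\eqref{eq:goal}
follows from Lemma~\ref{lem:main} and $0<\varphi<\psi$.

Suppose now that $|B|>qm$, so that $\pi\le p/(qm)$. The uncorrupted rows satisfy
\begin{equation}\label{eq:tiesG}
\pi\left(\|\vw_G\|^2-\|\vu_G\|^2\right)\le
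\frac{p}{qm}\left(\|\vn\|^2-\smin^2\|\ve\|^2\right).
\end{equation}
This is immediate for QuantileRK1. For QuantileRK2, averaging over the subsets
of $G$ of size $\lfloor(q-\beta)m\rfloor$ gives
$\|\vu_G\|^2\ge|G|\,\smin^2\|\ve\|^2/((q-\beta)m)$, and
$|G|/|B|\ge(q-\beta)/q$. If $S$ is empty, then~\eqref{eq:tiesG}
implies~\eqref{eq:goal}, so we may assume that $\beta m\ge1$.

Put $d=(1-q-\beta)m$ and $\rho=\sqrt{\beta m/d}$. Since
$\rho\le\sqrt{\beta(1-\beta)}/(1-q-\beta)$, we have
$\smin^2-2\rho\smax^2\ge qm\varphi>0$, and in particular $\rho<1/2$. Let $T$ now
be the set of uncorrupted rows with $|r_i|\ge Q$. It is disjoint from $S$ and
has at least $d$ elements. Averaging $Q\le|u_i|+|n_i|$ over $T$ and using the
Cauchy--Schwarz inequality gives
\[
\|\vr_S\|\le\sqrt{\beta m}\,Q\le\rho\left(\|\vu_T\|+\|\vn\|_1/\sqrt d\right).
\]
The two convexity steps in~\eqref{eq:chain}, with $\rho$ in place of $\theta$,
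then give
\[
\|\vw_S\|^2-\|\vu_S\|^2\le\frac{\rho}{1-\rho}\|\vu_{S\cup T}\|^2
+\frac{\|\vn\|_1^2}{d}\le2\rho\smax^2\|\ve\|^2+qm\zeta\|\vn\|_1^2,
\]
where we used $qm\zeta\ge\smax\sqrt{\beta m}/d\ge1/d$. Multiplying by
$\pi\le p/(qm)$ and adding~\eqref{eq:tiesG} proves~\eqref{eq:goal}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have reduced the convergence theorem of~\cite{CHP} to a count of rows, the
Pythagorean theorem, and two uses of convexity. The perturbation on the admitted
corrupted rows is bounded using noise on rejected rows only, and that noise
enters the step nowhere else. Each noise entry is therefore counted at most
once, which is why the horizon needs no $\ell_1$ term. The proof relies on the
exact ordering of the residuals. It would be interesting to know whether an
equally short argument applies when the quantile is estimated from a subsample.

\end{document}
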